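# Exact signal thresholds for thresholding least-squares inference in high-dimensional regression models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We find the signal strength that thresholding inference requires, including its leading constant, in linear regression with a non-random design and an unknown error distribution. The only substantial condition on the design is $h\log^2 n\to0$, where $h$ is the largest leverage. The critical signal is $\kappa_q\mathcal I^{-1/2}$, where $\mathcal I$ is the Fisher information of the errors and $\kappa_q$ is the value of a convex program determined by the design and the number $q$ of signals. Above this level, an adaptive thresholding least-squares estimator selects the true model and attains the variance bound of an oracle who knows both the model and the error distribution. No moments, symmetry or eigenvalue bounds are needed. For smooth error densities, no rule that controls sign errors uniformly succeeds below this level, on any such design. Some logarithmic condition on $h$ is unavoidable.

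**MSC 2020 subject classifications:** Primary 62J05; secondary 62C20, 62E20.

**Keywords and phrases:** Oracle property, thresholding, adaptive estimation, Fisher information, leverage.

## 1. Introduction

A basic task in regression is to select covariates and estimate their effects when their number, $p$, grows with the sample size, $n$. The usual benchmark is the oracle property of Fan and Li (2001): the true model is found with probability tending to one, and its coefficients are estimated as well as if it had been given. Giurcanu (2016) proved this property for the thresholding least-squares estimator (TLSE), which deletes the covariates with small t-statistics and refits. His Theorem 2.1 assumes four moments and $p=o(n)$. Even for orthogonal designs, it needs non-zero coefficients of order $(p/n)^{1/2}$. Our aim is to replace this requirement by the exact one for each design and error distribution.

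Exact constants for variable selection are known under special structure. Butucea et al. (2018) found them for independent normal observations, and Butucea et al. (2023) treated light-tailed location models. Gao and Stoev (2020) obtained the boundary for thresholding rules under weak dependence, and proved optimality among all rules for independent log-concave errors. Jin, Zhang and Zhang (2014) obtained sharp exponents for normal errors and sparse Gram matrices. For general dependence, Guo, Zhu and Fan (2020), Roy, Tewari and Zhu (2023) and Gao and Aragam (2025) studied best subset selection. Their conditions involve unspecified constants and normal or sub-Gaussian errors.

Thresholding also gives a guarantee when some coefficients are small but non-zero: it retains the large coefficients and discards the zero ones. Zhang and Zhang (2014) proved such a result for normal errors using Bonferroni thresholds, and Fromont, Lerasle and Reynaud-Bouret (2016) studied the corresponding minimax rates. Critical values that account for correlation were justified under moment conditions by Chernozhukov, Chetverikov and Kato (2013).

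For heavy-tailed errors, Loh (2017) and Pan, Sun and Zhou (2021) obtained oracle results for penalized M-estimators under sparsity and restricted curvature conditions, without exact selection constants. When $p$ is fixed, one can adapt fully to the error density (Bickel, 1982). When $p$ is large, the bias of nonlinear estimators becomes an obstacle (Mammen, 1989).

In this paper, we apply least squares to suitably transformed residuals. The error of the resulting estimator is approximately normal with the efficient covariance, in every norm. Thresholding it gives the oracle property above the level $\kappa_q\mathcal I^{-1/2}$ (Theorem 2.1). A matching lower bound holds separately for each design and each smooth error density (Theorem 3.1). We know of no published result that identifies this constant for arbitrary correlations, even with normal errors.

The results have two limitations. First, for balanced designs they cover $p=o(n/\log^2n)$ and not all $p=o(n)$. We show that one logarithm is necessary and leave the second open. Second, the lower bound concerns rules that control sign errors for all parameter values. These include all consistent rules that threshold an equivariant estimator, but methods relying on exact sparsity may need less signal on some designs.

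Section 2 introduces the estimator, its oracle property and the choice of thresholds. Section 3 contains the lower bounds. All proofs are collected in the Appendix.

## 2. Adaptive thresholding least-squares

We observe
$$Y_i=X_i^T\beta+\epsilon_i,\qquad i=1,\dots,n. \tag{2.1}$$
The design matrix $X\in\mathbb R^{n\times p}$ is non-random, with centered and linearly independent columns. The errors are i.i.d. from a fixed unknown distribution $P$, whose location absorbs the intercept. The design, $\beta$, $q$ and the thresholds may depend on $n$. Write $J_\beta=\{j:\beta_j\ne0\}$, let $X_J$ consist of the columns indexed by $J$, and put
$$h=\max_iX_i^T(X^TX)^{-1}X_i\ \ge\ p/n .$$
Our conditions are:

**A.1** $P$ has an absolutely continuous density $f$, and $\mathcal I=\int\psi_P^2\,dP<\infty$, where $\psi_P=-f'/f$;

**A.2** $h\log^2n\to0$.

If $P$ has variance $\sigma^2$, then $\mathcal I^{-1}\le\sigma^2$, with equality only for normal errors. Any distribution can be brought under A.1 by adding independent $N(0,\tau^2)$ variables to the responses, with $\tau>0$ as small as desired. Then $\mathcal I^{-1}\le\sigma^2+\tau^2$.

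### 2.1. The initial estimator

Let $N=\lceil(h\log^2n)^{-1/10}\rceil$ and $m=\lceil\log n\rceil$. For large $n$, we proceed in four steps. The tuning constants are chosen for the proofs and are not calibrated for finite samples.

*Splitting.* Match the first $\lfloor n/2\rfloor$ subjects with the next $\lfloor n/2\rfloor$ by a uniformly random bijection. Independently assign each pair to group $l\in\{0,\dots,m\}$ with probability
$$\pi_l=N^{-1}\max(2^{-l},m^{-1}),$$
or to a tuning sample $\mathcal T$ with probability $1/N$. These probabilities sum to at most $5/N$. All remaining subjects form the main sample $\mathcal M$.

*Pilot estimators.* Let $\varphi(x)=\int_0^x(1-|u|)_+du$, and generate independent $\zeta_i\sim N(0,1)$. Let $\bar\beta^{(l)}$ be the solution $b$ of
$$\sum_{(i,i')\text{ in group }l}(X_i-X_{i'})\,\varphi\big(Y_i-Y_{i'}+\zeta_i-(X_i-X_{i'})^Tb\big)=0 .$$
Put $\hat\epsilon_i=Y_i-X_i^T\bar\beta^{(0)}$.

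*Score estimation.* Let $\Psi_N$ consist of the functions
$$\psi(x)=\sum_{k=1}^{N^2}\{a_k\cos(kx/N)+b_k\sin(kx/N)\},\qquad\sum_k(|a_k|+|b_k|)\le N .$$
Let $\hat\psi\in\Psi_N$ minimize the average of $\psi(\hat\epsilon_i)^2-2\psi'(\hat\epsilon_i)$ over $\mathcal T$. Let $\hat{\mathcal I}$ be the average of $\hat\psi'(\hat\epsilon_i)$ over $\mathcal T$.

*Least squares.* For $i\in\mathcal M$, define
$$U_i=\sum_{k=0}^m\frac{\hat\psi^{(k)}(\hat\epsilon_i)}{k!}\prod_{l=1}^kX_i^T\big(\bar\beta^{(0)}-\bar\beta^{(l)}\big). \tag{2.2}$$
Let $\hat b$ be the least-squares slope of $U_i$ on $X_i$, $i\in\mathcal M$, fitted with an intercept. The initial estimator is
$$\tilde\beta=\bar\beta^{(1)}+\hat b/\hat{\mathcal I}.$$

If a pilot estimator or the slope is not uniquely defined, or if $\hat{\mathcal I}\le0$, use ordinary least squares and put $\hat{\mathcal I}=1$. The law of $(\tilde\beta-\beta,\hat{\mathcal I})$ does not depend on $\beta$.

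Differencing is a familiar way to symmetrize errors, and the criterion for $\hat\psi$ is due to Cox (1985). Formula (2.2) is a nearly unbiased estimate of $\hat\psi(\epsilon_i)$. Taylor expansions with an independent estimator in each factor were used by Koltchinskii and Li (2023). The next lemma gives a normal approximation to the whole vector $\tilde\beta$.

**Lemma 2.1.** *Under A.1–A.2, $\hat{\mathcal I}\to\mathcal I$ in probability. On a possibly enlarged probability space there is $G\sim N(0,(X^TX)^{-1})$ such that*
$$\|\tilde\beta-\beta-\mathcal I^{-1/2}G\|_*=o_P(\mathrm E\|G\|_*)$$
*for every sequence of non-random, non-zero seminorms $\|\cdot\|_*$.*

### 2.2. The oracle property

A *selector* is a possibly randomized statistic $\hat S\in\{-1,0,1\}^p$. For $1\le q\le p$ and $\mu>0$, we call it *$(q,\mu)$-consistent* if
$$\sup_{\beta\in\mathbb R^p}\Pr\big(\hat S_j\notin\{0,\operatorname{sgn}\beta_j\}\text{ for some }j\big)\to0 \tag{2.3a}$$
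and
$$\sup_{\beta\in\mathbb R^p}\ \max_{\operatorname{card}(J)\le q}\Pr\big(\hat S_j=0\text{ and }|\beta_j|\ge\mu\text{ for some }j\in J\big)\to0 . \tag{2.3b}$$
Thus no wrong sign is reported, and any $q$ given coefficients of size at least $\mu$ are found, whatever the other coefficients are.

For $G\sim N(0,(X^TX)^{-1})$, let
$$\nu=\max_j\operatorname{var}(G_j)^{1/2},\qquad w=\mathrm E\max_j|G_j|.$$
Call $t\in\mathbb R^p$ *admissible* if $\mathrm E\max_j(|G_j|-t_j)\le0$, and define
$$\kappa_q(t)=\max_{1\le\operatorname{card}(J)\le q}\mathrm E\max_{j\in J}(|G_j|+t_j),\qquad \kappa_q=\min_{t\text{ admissible}}\kappa_q(t). \tag{2.4}$$
An admissible $t$ has non-negative entries and satisfies $w\le\max_jt_j\le\kappa_q(t)$. The choice $t_j\equiv w$ is admissible. Hence the minimum is attained, and $w\le\kappa_q\le2w$.

Given an admissible $t$ and a margin $r>0$, put
$$\gamma_j=\hat{\mathcal I}^{-1/2}(t_j+r),\qquad\hat S_j=\operatorname{sgn}(\tilde\beta_j)\,1\{|\tilde\beta_j|>\gamma_j\},\qquad\hat J=\{j:\hat S_j\neq0\}.$$
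The *adaptive TLSE* $\hat\beta$ vanishes outside $\hat J$. On $\hat J$, it is the estimator of Section 2.1 computed from $X_{\hat J}$, with the same $N$ and the same auxiliary randomization. Our main result is the following.

**Theorem 2.1.** *Suppose that A.1–A.2 hold, $t$ is admissible, $r/\nu\to\infty$, and $\liminf r/\kappa_q(t)>0$. Let*
$$\mu=\mathcal I^{-1/2}\{\kappa_q(t)+2r\}.$$
*Then $\hat S$ is $(q,\mu)$-consistent. If moreover $\operatorname{card}(J_\beta)\le q$ and $\min_{j\in J_\beta}|\beta_j|\ge\mu$, then*

*(i) $\Pr(\hat J=J_\beta)\to1$;*

*(ii) $\hat s^{-1/2}a^T(\hat\beta-\beta)\xrightarrow{d}N(0,1)$ for every non-random $a\in\mathbb R^p$ with $a_{J_\beta}\ne0$, where $\hat s=\hat{\mathcal I}^{-1}a_{\hat J}^T(X_{\hat J}^TX_{\hat J})^{-1}a_{\hat J}$.*

For comparison, let $\rho_1$ and $\rho_2$ be the extreme eigenvalues of $X^TX/n$. Conditions (2.4a)–(2.4b) of Giurcanu (2016), as used in his proof, require
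$$\min_{j\in J_\beta}|\beta_j|\ge\sigma\rho_1^{-1}(\rho_2p/n)^{1/2}\ge\sigma\nu p^{1/2}.$$
In contrast, $\kappa_q\le\nu\{(2\log2p)^{1/2}+(2\log2q)^{1/2}\}$, and $\kappa_q$ can be much smaller than this Bonferroni bound. Also, $\mathcal I^{-1/2}$ replaces $\sigma$ in both parts of the theorem. The variance in (ii) is the Cramér–Rao bound when $J_\beta$ and $P$ are both known.

### 2.3. Thresholding parameter selection

Suppose that $w/\nu\to\infty$. Then $r=\eta w$ is allowed in both methods below, for any fixed $\eta>0$. Neither method uses $P$ or the size of the signals.

**Method I.** Take $t_j\equiv w$, so that $\gamma_j=(1+\eta)w\hat{\mathcal I}^{-1/2}$. This does not use $q$, and $w$ is easily simulated. The choice is optimal in (2.4) when $q=p$, because every admissible $t$ satisfies
$$\kappa_p(t)\ge\mathrm E\max_j(|G_j|+t_j)+\mathrm E\max_j(|G_j|-t_j)\ge2w .$$
Thus $\kappa_p=2w$ for every design. By convexity, the choice is also optimal for every $q$ when $G$ is exchangeable. For example, with a fixed common correlation $\varrho\in[0,1)$ and $p\to\infty$,
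$$\kappa_q=(1+o(1))\,\nu(1-\varrho)^{1/2}\{(2\log p)^{1/2}+(2\log q)^{1/2}\}.$$
For $\varrho=0$, normal errors and $q\le p/2$, this agrees to first order with the boundary of Butucea et al. (2018).

**Method II.** Take a minimizer in (2.4). Then $\mu\le(1+2\eta)\kappa_q\mathcal I^{-1/2}$ for every design and every $q$. The program is convex in $t$, although the maximum over $J$ may be costly to evaluate.

## 3. Lower bounds

Here we impose a smoothness condition:

**B.1** $f$ is positive, $\psi_P$ is twice continuously differentiable, and $\psi_P'$ is bounded.

It holds for the normal, logistic, Student and Cauchy distributions. Integration by parts gives $\mathcal I=\int\psi_P'\,dP$, so B.1 implies A.1.

The next lemma shows that, under a suitable prior, $\beta$ contains a normal component of nearly the efficient size that is independent of the data. Its proof uses the time reversal argument of Lyons and Zheng (1988).

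**Lemma 3.1.** *Suppose that B.1 holds and $h\log n\to0$. For each $\eta>0$ there are positive constants $\sigma_0$ and $\sigma_1>\mathcal I^{-1/2}-\eta$ with the following property. On some probability space, $Y$ follows (2.1) with a parameter $\beta^*\sim N(0,\sigma_0^2(X^TX)^{-1})$ independent of the errors, and*
$$\beta^*=b+\sigma_1G+R,\qquad\mathrm E\|R\|_\infty=o(w),$$
*where $G\sim N(0,(X^TX)^{-1})$ is independent of $(Y,b)$.*

**Theorem 3.1.** *Suppose that B.1 holds and $h\log n\to0$. If a $(q,\mu)$-consistent selector exists, even one that uses $P$, then*
$$\mu/\nu\to\infty\qquad\text{and}\qquad\liminf_n\ \mathcal I^{1/2}\mu/\kappa_q\ge1 . \tag{3.1}$$

Conversely, suppose that A.1–A.2 hold, $\mu/\nu\to\infty$, and the limit inferior exceeds one. Then Theorem 2.1 applies with the optimal $t$ and $r=(\mathcal I^{1/2}\mu-\kappa_q)/2$. Under A.2 and B.1, the two theorems therefore leave only the boundary case undecided.

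For estimators of the TLSE type, ordinary selection consistency already forces (3.1), whichever first step is used.

**Corollary 3.1.** *Suppose that B.1 holds and $h\log n\to0$. Let $\check\beta$ and $\check\gamma_j\ge0$ satisfy $\check\beta(Y+Xb)=\check\beta(Y)+b$ and $\check\gamma_j(Y+Xb)=\check\gamma_j(Y)$ for all $b$. Assume that $\{j:|\check\beta_j|>\check\gamma_j\}=J_\beta$ with probability tending to one, for every sequence $\beta$ with $\operatorname{card}(J_\beta)\le q$ and $|\beta_j|\ge\mu$ on $J_\beta$. Then (3.1) holds.*

Lastly, we show that a logarithmic leverage condition and a change of the first step are both needed. Let $n=kp$ with $k$ even. Let the columns of $X$ have disjoint supports, each with $k/2$ entries $+1$ and $k/2$ entries $-1$. Let $P$ be Student's distribution with $d>4$ degrees of freedom. Then $h=1/k$, and $\kappa_1$ is of order $(k^{-1}\log p)^{1/2}$. If $k\to\infty$, the standardized model meets the moment and design assumptions of Giurcanu (2016).

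**Proposition 3.1.** *Consider this model, and let $e_j$ denote the coordinate vectors.*

*(i) If $k=o(\log p)$ and $\mu=O(\kappa_1)$, then no estimator of $J_\beta$ is consistent uniformly over $\beta\in\{\mu e_1,\dots,\mu e_p\}$.*

*(ii) If $k\asymp\log^3n$, then A.2 holds. However, for $\beta=\mu e_1$ with $0<\mu=o(n^{1/d}/k)$, thresholding the ordinary t-statistics at any common level fails with probability at least $1/2-o(1)$.*

In case (ii), the adaptive TLSE needs less signal than the TLSE by a factor $n^{1/d-o(1)}$.

## Appendix

Put $x_i=(X^TX)^{-1/2}X_i$. Then $\sum x_ix_i^T=I_p$, $\sum x_i=0$ and $\|x_i\|^2\le h$. The positive constants $c,C$ do not depend on $n$, and "w.h.p." means with probability tending to one. We use three known facts.

**(F1)** Let $W_i$ be independent centered $p\times p$ matrices with $\|W_i\|\le\rho$, and suppose that $\sum\mathrm EW_iW_i^T$ and $\sum\mathrm EW_i^TW_i$ have norm at most $v$. Then (Tropp, 2012)
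$$\Pr\Big(\Big\|\sum W_i\Big\|\ge z\Big)\le2p\exp\{-cz^2/(v+\rho z)\}.$$
The same bound holds for $\sum_{i\le k}W_{i\pi(i)}$, where $\pi$ is a uniform permutation and the $W_{ii'}$ are non-random symmetric matrices of norm at most $\rho$ with sum zero. In that case $v=k^{-1}\|\sum W_{ii'}^2\|$ (Mackey et al., 2014, Corollary 10.3).

**(F2)** If $g$ is standard normal and $F$ is real and $L$-Lipschitz, then $\mathrm Ee^{z(F(g)-\mathrm EF(g))}\le e^{z^2L^2/2}$ for all $z$.

**(F3)** If $\Pr(|u^TR|\ge z\eta)\le2e^{-z^2/2}$ for all unit vectors $u$ and all $z>0$, then $\mathrm E\|R\|_*\le C\eta\,\mathrm E\|g\|_*$ for every seminorm, with $C$ universal (Talagrand, 2014, Section 2.4).

We call a random vector *negligible* if it equals w.h.p. a vector satisfying the hypothesis of (F3) with $\eta\to0$. This class is closed under finite sums and under multiplication by non-random matrices of bounded norm.

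We first prove two auxiliary lemmas. Completing the quadratic variation, as in the first, is a known device; see, e.g., Belloni and Oliveira (2018).

**Lemma A.1.** *Let $M$ be a continuous martingale in $\mathbb R^p$ with $M_0=0$ and $[M]_\infty\preceq vI_p$, where $v$ is non-random. If $g'$ is an independent standard normal vector, then*
$$M_\infty+(vI_p-[M]_\infty)^{1/2}g'\sim N(0,vI_p).$$
*In particular, $\mathrm E\|M_\infty\|_*\le v^{1/2}\mathrm E\|g'\|_*$.*

*Proof.* The characteristic function at $u$ is
$$e^{-v\|u\|^2/2}\,\mathrm E\exp\big(\mathrm iu^TM_\infty+u^T[M]_\infty u/2\big).$$
The last expectation equals one, since its integrand is the terminal value of a bounded exponential martingale. Jensen's inequality gives the second assertion. □

**Lemma A.2.** *Let $z_i\in\mathbb R^p$ be at most $n$ vectors with $\sum z_iz_i^T=I_p$ and $\max\|z_i\|^2\le h'=o(1/\log n)$. Let $\xi_i$ be i.i.d. with a fixed symmetric, continuous, positive density. With probability $1-o(1/n)$, the equation*
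$$\sum z_i\varphi(\xi_i-z_i^T\Delta)=0$$
*has a unique root, equal to a function $\Delta'$ of $(\xi_i)$ that satisfies $\mathrm Ee^{u^T\Delta'}\le e^{C\|u\|^2}$ for all $u$.*

*Proof.* By the quantile transformation, $\xi_i$ clipped to $[-2,2]$ equals $\phi(g_i)$, where $g$ is standard normal and $\phi$ is odd and Lipschitz. Let $\lambda=\mathrm E\varphi'(\xi_1)\in(0,1]$ and $D=\{\Delta:\max|z_i^T\Delta|\le\lambda/4\}$. By (F1), the symmetric set
$$E_0=\Big\{g:\sum\varphi'(\phi(g_i))z_iz_i^T\succeq\lambda I_p/2\Big\}$$
has probability at least $1-2ne^{-c/h'}$. Define
$$F(\Delta,g)=\Delta+\sum z_i\varphi(\phi(g_i)-z_i^T\Delta).$$
This map is jointly odd and $C$-Lipschitz in $g$. For $g\in E_0$, it is $(1-\lambda/4)$-Lipschitz in $\Delta$ on the convex set $D$, because $0\le\varphi'\le1$ and $\varphi'$ is 1-Lipschitz.

Let $\Delta^0=0$ and $\Delta^{k+1}=F(\Delta^k,g)$. Let $E_k$ be the symmetric subset of $E_0$ on which $\Delta^1,\dots,\Delta^k\in D/2$. By induction, $\Delta^{k+1}$ is an odd, $4C/\lambda$-Lipschitz function of $g$ on $E_k$. Extend it to the whole space by Kirszbraun's theorem and take the odd part. The extension has mean zero, so (F2) gives
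$$\Pr(E_k\setminus E_{k+1})\le2ne^{-c/h'}.$$
Hence $\Pr(E_n)=1-o(1/n)$.

While the iterates remain in $D$, we have $\|\Delta^{k+1}-\Delta^k\|\le n^{1/2}(1-\lambda/4)^k$. For large $n$, these bounds sum over $k\ge n$ to less than $\lambda/8$. On $E_n$, the iterates therefore stay in $D$ and converge to a fixed point. This fixed point is again odd and $4C/\lambda$-Lipschitz on $E_n$.

Clipping does not affect the equation on $D$, so the fixed point is a root. It is the only one, since the roots are the critical points of a convex function whose Hessian is positive definite there. Let $\Delta'$ be its odd Lipschitz extension, and apply (F2). □

*Proof of Lemma 2.1.* Put $\delta=(Nh\log^2n)^{1/2}$. Then $N\to\infty$ and $N^7\delta^2\to0$.

*Step 1: the split.* Let $k=\lfloor n/2\rfloor$ and $W_{ii'}=x_ix_{i'}^T+x_{i'}x_i^T$. Let $s_1,s_2$ be the sums of the $x_i$ over the two matched halves. Since $\|s_1+s_2\|^2\le h$, the sum of $W_{ii'}$ over the pairs has mean
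$$k^{-1}(s_1s_2^T+s_2s_1^T)\preceq(2k)^{-1}(s_1+s_2)(s_1+s_2)^T\preceq hI_p .$$
Also $W_{ii'}^2\preceq2h(x_ix_i^T+x_{i'}x_{i'}^T)$. After centering, the permutation form of (F1) applies with $\rho,v\le Ch$. Thus the sum of $(x_i-x_{i'})(x_i-x_{i'})^T$ over all pairs lies w.h.p. between $I_p/2$ and $2I_p$.

Let $B_l$ be this sum restricted to group $l$. Let $\tilde x_i$ be $x_i$ centered over $\mathcal M$, and put
$$A=\sum_{\mathcal M}\tilde x_i\tilde x_i^T=\sum_{\mathcal M}\tilde x_ix_i^T\preceq I_p.$$
We claim that, w.h.p.,
$$B_l\succeq\pi_lI_p/4\ \ (0\le l\le m),\qquad\operatorname{card}(\mathcal T)\ge n/(2N),\qquad\|A-I_p\|\le C/N. \tag{A.1}$$
The first bound follows from (F1), because $\min_l\pi_l/(h\log n)\to\infty$. Binomial concentration gives the second, and shows that at most $Cn/N$ subjects lie outside $\mathcal M$. Consequently,
$$\Big\|\sum_{\mathcal M}x_i\Big\|^2=\Big\|\sum_{i\notin\mathcal M}x_i\Big\|^2\le Cn/N.$$
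By (F1), also $\|\sum_{i\notin\mathcal M}x_ix_i^T\|\le C/N$ w.h.p. This gives the third bound. We now condition on a split satisfying (A.1).

*Step 2: the pilots.* Let $\Delta_l=(X^TX)^{1/2}(\bar\beta^{(l)}-\beta)$. Apply Lemma A.2 to the vectors $B_l^{-1/2}(x_i-x_{i'})$ and the errors $\epsilon_i-\epsilon_{i'}+\zeta_i$, with $h'=16Nmh$. After a modification on an event of probability $o(1)$, each $\Delta_l$ depends only on its own group and satisfies
$$\mathrm Ee^{u^T\Delta_l}\le e^{C\|u\|^2/\pi_l}. \tag{A.2}$$
Write $d_{li}=x_i^T\Delta_l$. A union bound gives $\max_{l,i}|d_{li}|\le C\delta$ w.h.p.

*Step 3: the score.* We have $\hat\epsilon_i=\epsilon_i-d_{0i}$. Consider the sines and cosines with frequencies $k/N$, $0\le k\le2N^2$. By Hoeffding's inequality and $h\ge1/n$, their averages at the $\hat\epsilon_i$, $i\in\mathcal T$, are w.h.p. all within $CN\delta$ of their $P$-integrals. The averages of $\psi^2$ and $\psi'$ are then within $CN^3\delta$ of their integrals, uniformly on $\Psi_N$. Integration by parts gives
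$$\int(\psi^2-2\psi')\,dP=\int(\psi-\psi_P)^2dP-\mathcal I .$$
By uniqueness of Fourier transforms, trigonometric polynomials with non-zero real frequencies are dense in $L^2(P)$. Rounding the frequencies shows that the distance from $\psi_P$ to $\Psi_N$ tends to zero. Hence, w.h.p.,
$$\int(\hat\psi-\psi_P)^2dP=o(1),\qquad\Big|\hat{\mathcal I}-\int\hat\psi'\,dP\Big|\le CN^3\delta . \tag{A.3}$$
Since $\int\hat\psi'\,dP=\int\hat\psi\,\psi_P\,dP$, we obtain $\hat{\mathcal I}=\mathcal I+o(1)$.

We further condition on group 0 and the tuning sample, on the event that (A.3) holds and $\max_i|d_{0i}|\le C\delta$. All later bounds are uniform over the conditioning values.

*Step 4: the expansion.* Replace the factors $d_{0i}-d_{li}$ in (2.2) by $d_{0i}$, one at a time, starting with the last. Taylor's theorem then gives
$$U_i=\hat\psi(\epsilon_i)+\omega_i-\sum_{l=1}^mc_{li}d_{li},\qquad c_{li}=\prod_{j=1}^{l-1}(d_{0i}-d_{ji})\sum_{k=l}^m\frac{\hat\psi^{(k)}(\hat\epsilon_i)}{k!}d_{0i}^{k-l}.$$
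Since $|\hat\psi^{(k)}|\le N^{k+1}$, the remainder satisfies $|\omega_i|\le N(CN\delta)^{m+1}\le n^{-2}$ for large $n$. Therefore
$$\hat{\mathcal I}A(X^TX)^{1/2}(\tilde\beta-\beta)=\sum_{\mathcal M}\tilde x_i\hat\psi(\epsilon_i)+\sum_{\mathcal M}\tilde x_i\omega_i+\sum_{l=1}^mQ_l\Delta_l, \tag{A.4}$$
where
$$Q_1=\sum_{\mathcal M}(\hat{\mathcal I}-c_{1i})\tilde x_ix_i^T,\qquad Q_l=-\sum_{\mathcal M}c_{li}\tilde x_ix_i^T\quad(l\ge2).$$
The middle sum in (A.4) has norm at most $n^{-3/2}$ and is negligible.

By the Cauchy–Schwarz inequality, $\|\sum c_i\tilde x_ix_i^T\|\le\max|c_i|$ for any scalars $c_i$. We have $|c_{1i}-\hat\psi'(\epsilon_i)|\le CN^3\delta$, while (F1) gives, w.h.p.,
$$\Big\|\sum_{\mathcal M}\Big\{\hat\psi'(\epsilon_i)-\int\hat\psi'\,dP\Big\}\tilde x_ix_i^T\Big\|\le CN^2(h\log n)^{1/2}.$$
Together with (A.3) and Step 2, this shows that w.h.p. $\|Q_l\|\le b_l$ for all $l$, where
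$$b_1=CN^3\delta,\qquad b_l=CN^2(CN\delta)^{l-1}\quad(l\ge2).$$
Replace $Q_l$ by zero whenever its bound fails. The matrix $Q_l$ depends only on the main sample errors and $\Delta_1,\dots,\Delta_{l-1}$. Applying (A.2) successively for $l=m,\dots,1$, and using $1/\pi_l\le2^lN$, we obtain
$$\mathrm E\exp\Big(u^T\sum_lQ_l\Delta_l\Big)\le\exp\Big(C\|u\|^2\sum_lb_l^2/\pi_l\Big)\le\exp(CN^7\delta^2\|u\|^2).$$
So the last sum in (A.4) is negligible.

*Step 5: the normal approximation.* We use a martingale embedding, in the spirit of Eldan, Mikulincer and Zhai (2020). Since $\sum\tilde x_i=0$, the first sum in (A.4) equals $A^{1/2}\sum z_i\xi_i$, where
$$z_i=A^{-1/2}\tilde x_i,\qquad \xi_i=\hat\psi(\epsilon_i)-\int\hat\psi\,dP.$$
Here $\sum z_iz_i^T=I_p$, $\|z_i\|^2\le Ch$, $|\xi_i|\le2N$, and $\mathrm E\xi_i^2=\mathcal I+o(1)$.

Skorokhod's embedding represents the $\xi_i$ as independent stopped Brownian motions $W_i(\tau_i)$. We have $\mathrm E\tau_i=\mathrm E\xi_i^2$, and $\tau_i$ is at most the exit time from $[-2N,2N]$. Thus $\Pr(\tau_i>z)\le Ce^{-cz/N^2}$.

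The martingale $M_s=\sum z_iW_i(s\wedge\tau_i)$ has $[M]_\infty=\sum\tau_iz_iz_i^T$. Truncating the $\tau_i$ at a large multiple of $N^2\log n$ changes none of them w.h.p., and changes their mean by $o(1)$. The truncated summands have norm $o(1/\log n)$. By (F1), there is a non-random $\eta_n\to0$ such that $\|[M]_\infty-\mathcal I I_p\|<\eta_n$ w.h.p.

Stop $M$ when the largest eigenvalue of $[M]$ reaches $v=\mathcal I+\eta_n$. Lemma A.1 provides a standard normal $g$ such that, w.h.p.,
$$\sum z_i\xi_i=v^{1/2}g-(vI_p-[M]_\infty)^{1/2}g'.$$
The last matrix is independent of $g'$, and its norm is at most $(2\eta_n)^{1/2}$ w.h.p. Hence the last term is negligible.

Finally, $\|\hat{\mathcal I}^{-1}v^{1/2}A^{-1/2}-\mathcal I^{-1/2}I_p\|\to0$. By (A.4), the vector $(X^TX)^{1/2}(\tilde\beta-\beta)-\mathcal I^{-1/2}g$ is therefore negligible. Off the conditioning events, take any independent standard normal $g$. Set $G=(X^TX)^{-1/2}g$ and apply (F3). □

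*Proof of Theorem 2.1.* Both $w$ and $\max_jt_j$ are $O(r)$. By Lemma 2.1, uniformly in $j$,
$$\tilde\beta_j-\beta_j=\mathcal I^{-1/2}G_j+o_P(r),\qquad\gamma_j=\mathcal I^{-1/2}(t_j+r)+o_P(r).$$
By (F2),
$$\max_j(|G_j|-t_j)\le O_P(\nu),\qquad\max_{j\in J}(|G_j|+t_j)\le\kappa_q(t)+O_P(\nu),$$
with the same tail bound for each $J$ of size at most $q$.

Since $\nu=o(r)$, the first inequality gives $|\tilde\beta_j-\beta_j|<\gamma_j$ for all $j$ w.h.p. The second gives $|\tilde\beta_j-\beta_j|+\gamma_j<\mu$ for all $j\in J$ w.h.p. These probabilities do not depend on $\beta$, so (2.3a) and (2.3b) hold. Taking $J=J_\beta$ proves (i).

On $\{\hat J=J_\beta\}$, the refitted estimator is the one computed from the non-random design $X_{J_\beta}$. The leverages of this design are at most $h$, and the proof of Lemma 2.1 uses $h$ only as an upper bound on the leverages. Applying that lemma with the seminorm $b\mapsto|a_{J_\beta}^Tb|$ proves (ii). □

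*Proof of Lemma 3.1.* Draw $\theta_0\sim N(0,\sigma_0^2I_p)$ and set $Y_i=x_i^T\theta_0+\epsilon_i$. The gradient of the log posterior density is
$$D(\theta)=\sum x_i\psi_P(Y_i-x_i^T\theta)-\theta/\sigma_0^2,$$
which is globally Lipschitz. With an independent Brownian motion $W$, solve
$$d\theta_s=D(\theta_s)\,ds+2^{1/2}dW_s.$$
Given $Y$, this diffusion is stationary and reversible. In particular, $(\theta_s,Y)$ has the law of $(\theta_0,Y)$.

Let $\lambda=\mathcal I+\sigma_0^{-2}$ and $F(\theta)=D(\theta)+\lambda\theta$. The Jacobian
$$\nabla F(\theta_s)=\sum\{\mathcal I-\psi_P'(Y_i-x_i^T\theta_s)\}x_ix_i^T$$
is bounded in norm. For each $s$, its summands are independent and centered. By (F1), $\mathrm E\|\nabla F(\theta_s)\|^2\le\eta_n^2$ for some positive $\eta_n\to0$ that does not depend on $s$.

Fix $s_0>0$ and put $\|z\|_*=\|(X^TX)^{-1/2}z\|_\infty$. Consider
$$M_s=2^{1/2}\int_0^s\nabla F(\theta_u)\,dW_u,\qquad s\le s_0.$$
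Split $M$ at the time when $2\int_0^s\|\nabla F(\theta_u)\|^2du$ reaches $\eta_n$. By Markov's inequality, this time precedes $s_0$ with probability at most $2s_0\eta_n$. The first part has quadratic variation at most $\eta_nI_p$, and the second at most $CI_p$. Apply Lemma A.1 to both parts, conditionally for the second. This gives
$$\mathrm E\|M_s\|_*\le(\eta_n^{1/2}+C\eta_n)w,\qquad s\le s_0 .$$

If $\mathcal L$ is the generator of the diffusion, Itô's formula reads
$$M_s=F(\theta_s)-F(\theta_0)-\int_0^s\mathcal LF(\theta_u)\,du.$$
Let $M_s'$ be the same functional of the path reversed on $[0,s]$. It has the law of $M_s$, and $M_s-M_s'=2\{F(\theta_s)-F(\theta_0)\}$. Therefore
$$\sup_{s\le s_0}\mathrm E\|F(\theta_s)-F(\theta_0)\|_*=o(w). \tag{A.5}$$
By variation of constants,
$$\theta_{s_0}=e^{-\lambda s_0}\theta_0+\int_0^{s_0}e^{-\lambda(s_0-s)}F(\theta_s)\,ds+2^{1/2}\int_0^{s_0}e^{-\lambda(s_0-s)}dW_s .$$
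By (A.5), replacing $F(\theta_s)$ with $F(\theta_0)$ costs $o(w)$ in expected norm. The first two terms then depend only on $(Y,\theta_0)$. The last term is independent of this pair and has law $N(0,\sigma_1^2I_p)$, where $\sigma_1^2=(1-e^{-2\lambda s_0})/\lambda$. Take $\sigma_0$ and $s_0$ large, and put $\beta^*=(X^TX)^{-1/2}\theta_{s_0}$. □

*Proof of Theorem 3.1.* There are $j$ and $\beta$ with $\beta_j=\mu$ and $\|X\beta\|=\mu/\nu$. By B.1, the Kullback–Leibler divergence between this model and the model with $\beta=0$ is at most $C\mu^2/\nu^2$. The selector distinguishes the two consistently, so $\mu/\nu\to\infty$.

Now fix $\eta>0$ and use Lemma 3.1. Let $\alpha_n$ be the sum of the suprema in (2.3a) and (2.3b). Choose integers $l_n\to\infty$ with $l_n\alpha_n\to0$. For each $z$ in the grid $\{l\eta w:|l|\le l_n\}$, apply the selector to $Y-zX\mathbf 1$, whose parameter is $\beta^*-z\mathbf 1$. Any randomization is generated independently.

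Let $L_j$ be the largest grid point at which the $j$th reported sign is $+1$. If there is none, let $L_j$ be the smallest grid point. Since $\mathrm E\|\beta^*\|_\infty=\sigma_0w$, all $\beta_j^*$ lie strictly inside the range of the grid w.h.p.

Fix $J$ of size at most $q$; all estimates below are uniform in $J$. By a union bound over the grid, w.h.p.
$$\beta_j^*>L_j\ \text{ for all }j,\qquad\beta_j^*<L_j+\eta w+\mu\ \text{ for }j\in J .$$
The second inequality holds because $+1$ is not reported at the grid point following $L_j$.

Put $T_j=b_j-L_j+\eta w$. As $\|R\|_\infty\le\eta w$ w.h.p., we get $T_j+\sigma_1G_j\ge0$ for all $j$, and $T_j+\sigma_1G_j\le\mu+3\eta w$ for $j\in J$. The vector $G$ is symmetric and independent of $T$, so the same statements hold for $-G$. Thus, w.h.p.,
$$\sigma_1|G_j|\le T_j\ \text{ for all }j,\qquad\sigma_1|G_j|+T_j\le\mu+3\eta w\ \text{ for }j\in J . \tag{A.6}$$

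It remains to replace $T$ by a non-random vector. We have $\mathrm E\|G\|_\infty^2\le w^2+\nu^2\le3w^2$. Hence there is a constant $C_1$ with $\mathrm E(\sigma_1\|G\|_\infty-C_1w)_+\le\eta w$. Let $T_j'$ be $T_j$ clipped to $[0,C_1w]$. Use (A.6), and the Cauchy–Schwarz inequality on the event where it fails. For large $n$, this yields
$$\mathrm E\max_j(\sigma_1|G_j|-T_j')\le2\eta w,\qquad\mathrm E\max_{j\in J}(\sigma_1|G_j|+T_j')\le\mu+4\eta w .$$
By independence and Jensen's inequality, both bounds remain true with $\mathrm ET_j'$ in place of $T_j'$. So the vector $t_j=(\mathrm ET_j'+2\eta w)/\sigma_1$, which does not depend on $J$, is admissible. It follows that
$$\sigma_1\kappa_q\le\mu+6\eta w\le\mu+6\eta\kappa_q.$$
Therefore $\liminf\mu/\kappa_q\ge\mathcal I^{-1/2}-7\eta$. Let $\eta\downarrow0$. □

*Proof of Corollary 3.1.* Put $\Delta=\check\beta-\beta$. The joint law of $\Delta$ and $(\check\gamma_j)$ does not depend on $\beta$. Consistency at $\beta=0$ gives $|\Delta_j|\le\check\gamma_j$ for all $j$ w.h.p., which implies (2.3a).

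For any sequence of sets $J$ of size at most $q$, consistency at $\beta=\pm\mu\mathbf 1_J$ gives $|\Delta_j\pm\mu|>\check\gamma_j$ on $J$ w.h.p. Together, these inequalities yield $\mu-|\Delta_j|>\check\gamma_j$ on $J$, which implies (2.3b). Apply Theorem 3.1. □

*Proof of Proposition 3.1.* Student's density satisfies $\log\{f(x)/f(x+z)\}\le C\log(2+2z^2)$. In case (i), each of the $p$ models therefore has divergence at most
$$Ck\log(2+Ck^{-1}\log p)=o(\log p)$$
from the model with $\beta=0$. Fano's inequality proves (i).

For (ii), let $\bar\beta$ be the ordinary least-squares estimator. Its coordinates have a common standard error. The largest absolute error outside the support of the first column is of exact order $n^{1/d}$ in probability. Let $j$ be the column that contains it. By symmetry, $k|\bar\beta_j|$ is at least this large with probability at least $1/2$. On the other hand,
$$k|\bar\beta_1|\le k\mu+O_P(k^{1/2})=o_P(n^{1/d}).$$
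So, with probability at least $1/2-o(1)$, every threshold that retains the first covariate also retains the $j$th. □
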